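# Does One Label per Subdomain Suffice for GAN-based Semi-supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xiang argue that GAN-based semi-supervised learning (GAN-SSL) classifies all unlabeled data correctly once the generator is imperfect and every connected subdomain of the data carries a label. Their proof uses a further assumption on the learned features, whose validity they leave open. We show that this assumption can fail at every optimum of the regularized discriminator objective, and that the resulting error can be nearly total. The cause is that separating real from generated data across a thin gap is cheapest when the predicted class changes there. For two-layer ReLU networks with small weight decay, we give a four-subdomain example in which supervised learning is perfect and GAN-SSL has error at least $1-\varepsilon$. The generator may be a complement generator or arbitrarily close to the data distribution. With $N$ thin gaps and $n$ random labels, the error can be $\Omega(N/n)$, against $O(1/n)$ for supervised learning. For smooth kernel discriminators, every generator supported off the data causes constant error on at least half of all binary class assignments.

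## 1. Introduction

In GAN-SSL [10], one network assigns real samples to $K$ classes and generated samples to an additional class. The usual explanation of its success is that generated samples fill the gaps in the data and draw the decision boundary into them. Dai et al. [2] formalized this for a generator that covers the complement of the data in feature space. Liu and Xiang [4] weakened the requirement on the generator and allowed each class to have several connected subdomains, each containing a labeled point.

Both guarantees assume that generated features lie between the features of different classes. This is a property of the trained discriminator. Liu and Xiang expect it to hold when all subdomains are labeled and the generator is imperfect, and they list it as a topic for further study. An unregularized discriminator of infinite capacity cannot ensure it, since the objective leaves the predicted class of unlabeled points free. The substantive question is therefore: **does the guarantee hold for the discriminator that a standard regularizer selects?**

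We show that it does not. Generated samples draw a decision boundary into a thin gap even when both sides have the same class.

First, we study two-layer ReLU discriminators with weight decay on data formed by parallel slabs. For a family of generators that fill the gaps between different classes, we obtain an exact criterion: **the optimal discriminator is perfect if and only if the generator avoids every gap inside a class** (Proposition 1).

Second, we compare with supervised learning that uses the same network, penalty and labels. **GAN-SSL can turn error $0$ into error $1-\varepsilon$, and with random labels it can multiply the error by the order of the number of subdomains** (Proposition 2).

Finally, we remove the assumptions on the shape of the generator. ReLU discriminators err whenever sufficiently many thin gaps are visited (Proposition 3). For smooth kernels, **every generator supported off the data fails on all class assignments that do not change class at one particular gap** (Proposition 4).

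Overall, labeling every subdomain cannot replace the feature assumption of [4].

## 2. Related Work

The closest results are the guarantees of [2, 4]. Dai et al. also show that a perfect generator need not improve on supervised learning, and Liu and Xiang show experimentally that a subdomain without a label can be misclassified. In both cases the classifier is underdetermined. In our examples all subdomains are labeled and every optimal discriminator errs.

Kumar et al. [3] argue informally that generated samples near the data force high curvature on the logits and may harm accuracy. We share the focus on curvature, and we prove that the discriminator reduces it by changing its predicted class. Harm from unlabeled data is classical for misspecified generative models [1], whereas our models are universal approximators. Methods that label whole clusters can attain exponential rates in the number of labels [8]. We know of no earlier lower bound on the error of the regularized GAN-SSL optimum.

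We use two established ideas. Weight decay penalizes the variation of the slope [6, 11], and with several outputs it rewards shared neurons [5, 12]. Weakly regularized logistic losses maximize margins [9, 13]. The versions we need are proved below.

## 3. Theoretical Analysis

A discriminator has logits $g=(g_1,\dots,g_K)$, and the logit of the generated class is fixed at $0$. Put $s=\log\sum_k e^{g_k}$. For labeled points $(x_i,y_i)$, data distribution $p$ and generator distribution $p_G$, the objective is $J=L+U$, where

$$L=\frac1n\sum_{i=1}^n\big(g_{y_i}(x_i)-s(x_i)\big),\qquad U=-\mathbb E_{p}\log(1+e^{-s})-\mathbb E_{p_G}\log(1+e^{s}).$$

Let $\Omega$ be the support of $p$. We call $g$ **perfect** if the true logit is strictly the largest throughout $\Omega$. We write $\operatorname{err}(g)$ for the $p$-mass on which another logit is strictly larger than the true one. For logits linear in a feature map, Proposition 3 of [4] says that $g$ is perfect under four conditions:

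- **(A1)** All labeled points are classified correctly.
- **(A2)** $\max_k g_k>0$ on $\Omega$, and $\max_k g_k<0$ at generated points outside $\Omega$.
- **(A3)** Every connected subdomain contains a labeled point.
- **(A4)** For every $x\in\Omega$ and every other class $j$, the feature of some generated point outside $\Omega$ is a strict convex combination of the features of $x$ and of a labeled point of class $j$.

**Data.** Let $X=[0,1]^d$, with first coordinate $t$. Cut $X$ along $t$ into closed slabs of equal width $\ell$, separated by open gaps of width $2\delta$, starting and ending with a slab. The slabs form $\Omega$. Each has one class and at least one labeled point, and no labeled point touches a gap. The density of $p$ is at least $p_{\min}>0$ on $\Omega$.

**Generator.** We fix

$$p_G=(1-\eta)p+\eta q,\qquad 0<\eta\le 1,$$

where $q$ has compact support $F\subset X\setminus\Omega$. Thus $\eta$ is the total variation distance from $p_G$ to $p$. A gap is *visited* if it meets $F$. We denote the visited gaps, from left to right, by $(c_j,c_j')$ for $j=1,\dots,N$. Removing them cuts $X$ into two *outer blocks* and $N-1$ *inner blocks*.

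**Discriminator.** We call $g$ **optimal** if it comes within $\lambda$ of the supremum of

$$J(g)-\lambda\|g\|^\nu. \tag{1}$$

This includes all exact maximizers. Supervised learning uses $L$ in place of $J$. The phrase "for small $\lambda$" means for all $\lambda$ below a positive threshold that may depend on the instance.

Except in Proposition 4, we take $K=2$, $\nu=1$, and two-layer ReLU networks of arbitrary finite width:

$$g(x)=b_0+\sum_i v_i\,(u_i\cdot x+b_i)_+,\qquad \|g\|=\inf\frac12\sum_i\big(|u_i|^2+|v_i|^2\big)=\inf\sum_i|u_i||v_i|.$$

The infima run over all representations of $g$ on $X$. They agree by rescaling each neuron.

We prove the central lemma here and give the remaining proofs in the Appendix.

### 3.1 The discriminator across a gap

To reject generated samples in a gap, $\max_k g_k$ must form a valley, say with slopes $\pm\sigma$. A single logit can do this with successive slopes $0,-\sigma,\sigma,0$, at cost $4\sigma$. Two crossing logits can do it with slope vectors $(0,0),(-\sigma,\sigma),(0,0)$, at cost $2\sqrt2\,\sigma$. Lemma 1 shows that every sufficiently cheap network uses a crossing at every visited gap.

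Let $g:[0,1]\to\mathbb R^2$ be continuous and piecewise linear. Let $V(t,t')$ be the sum of the Euclidean norms of the jumps of $g'$ in $(t,t')$, and define $V_k(t,t')$ likewise for $g_k'$. Then

$$V\ge\sqrt{V_1^2+V_2^2}\ge (V_1+V_2)/\sqrt2 .$$

The restriction of a network to any line parallel to the $t$-axis satisfies $V(0,1)\le\|g\|$.

Fix $H>0$. A *ramp* of logit $k$ is an interval $I$ with $g_k\ge H$ at one end and $g_k\le0$ at the other. Choose an interior point $t_I$, not a breakpoint of $g$, at which $g_k'$ has the sign of the ramp and magnitude at least $H/|I|$. If $I$ and $I'$ are nonoverlapping ramps of $k$, with $I$ on the left, then

$$V_k(t_I,t_{I'})\ge H/|I|+H/|I'|. \tag{2}$$

This is immediate if their signs differ. If their signs agree, then $g_k'$ takes the opposite sign somewhere between them, and (2) follows again.

Given $0<a\le\delta$, define the *walls* $W_{2j-1}=[c_j,c_j+a]$ and $W_{2j}=[c_j'-a,c_j']$. Suppose that $\max_k g_k\ge H$ at the data end of each wall and $\max_k g_k\le 0$ at its other end. The *owner* of a wall is a largest logit at its data end. Each wall is a ramp of its owner. Write $t_i=t_{W_i}$ and $\sigma=H/a$.

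**Lemma 1.** *Let $N\ge2$ and $0\le\beta\le\sigma$. Suppose the owner $k$ of $W_1$ has $V_k(0,t_1)\ge\beta$, the owner $k$ of $W_{2N}$ has $V_k(t_{2N},1)\ge\beta$, and*

$$E:=V(0,1)-2\sqrt2\,(N-1)\sigma-2\beta<\frac{\sigma}{2N}.$$

*Then:*

1. *The two walls of each visited gap have different owners.*
2. *On each outer block, the logit that does not own the adjacent wall stays below $H$.*
3. *Let $\mathcal I$ be a finite family of additional ramps in $[c_1'-a,c_N+a]$. Suppose that, for each logit, its additional ramps and its walls are pairwise nonoverlapping. Then $\sum_{I\in\mathcal I}1/|I|\le E/(\sqrt2H)$.*

*Proof.* Let logit $k$ own $n_k$ walls. Applying (2) to its consecutive walls gives $V_k(t_1,t_{2N})\ge2\sigma(n_k-1)$. Hence

$$V_1(t_1,t_{2N})+V_2(t_1,t_{2N})\ge4\sigma(N-1). \tag{3}$$

(1) For $\tau\in\{t_1,\dots,t_{2N}\}$ and $\{k,k'\}=\{1,2\}$, put

$$P=V_k(t_1,\tau)+V_{k'}(\tau,t_{2N}),\qquad Q=V_{k'}(t_1,\tau)+V_k(\tau,t_{2N}).$$

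The triangle inequality gives $V(t_1,t_{2N})\ge\sqrt{P^2+Q^2}$.

Suppose both walls of some gap have the same owner. We can then arrange $P\ge2\sigma N$. If some $n_k>N$, take $\tau=t_{2N}$. Otherwise $n_1=n_2=N$. Let $j$ be the first such gap, let $k$ own its walls, and take $\tau=t_{2j}$. Logit $k$ owns $j+1$ of the first $2j$ walls, and $k'$ owns $N-j+1$ of the rest. Thus $P\ge2\sigma j+2\sigma(N-j)$.

By (3),

$$NP+(N-2)Q=(N-2)(P+Q)+2P\ge2\sigma\big(N^2+(N-2)^2\big).$$

The Cauchy–Schwarz inequality now gives the contradiction

$$E\ge2\sqrt2\,\sigma\Big(\sqrt{(N-1)^2+1}-(N-1)\Big)\ge\frac{\sqrt2\,\sigma}{N}.$$

(2) By symmetry, let logit 1 own $W_1$ and suppose $g_2\ge H$ somewhere in $[0,c_1]$. Then $g_2'$ is negative somewhere before $c_1+a$. By part (1), $g_2'(t_2)\ge\sigma$, so $V_2(0,t_2)\ge\sigma$. With $A=V_2(0,t_1)$,

$$V(0,t_1)-\beta\ge\sqrt{\beta^2+A^2}-\beta\ge\sqrt{\sigma^2+A^2}-\sigma\ge\frac{\sigma+A}{\sqrt2}-\sigma .$$

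The count in (3) did not use $V_2(t_1,t_2)\ge\sigma-A$. Including it adds $(\sigma-A)/\sqrt2$ to the lower bound on $E$. Hence $E\ge(\sqrt2-1)\sigma>\sigma/4$, a contradiction.

(3) By part (1), each additional ramp lies between the first and last walls of its logit. Inserting it into the count by (2) adds $2H/|I|$ to the right side of (3). Dividing by $\sqrt2$ gives the claim. ∎

### 3.2 Optimal discriminator on unlabeled data

**Assumption 1.** The generator visits $N\ge2$ gaps, including all gaps between different classes. There is $a\in(0,\delta]$ such that $\operatorname{dist}(F,\Omega)=a$ and, in each visited gap, $F$ contains all points at distance exactly $a$ from $\Omega$. We put $\kappa=\delta/a$.

**The Reasonableness of Assumption 1.** A basic example is the uniform distribution $q$ on $\{x\in X:\operatorname{dist}(x,\Omega)\ge a\}$ with $a<\delta$. For $\eta=1$, this is the input-space complement generator of the synthetic study in [2], with a margin around the data. For small $\eta$, the generator is imperfect but close to $p$, as envisaged in [4].

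Call a visited gap *internal* if its two neighboring slabs have the same class, and let $M$ be the number of internal gaps. For each edge of an internal gap $j$ that faces an inner block, take the distance in $t$ to the nearest labeled point of the adjacent slab, capped at $\ell/2$. Let $r_j$ be the largest of these one or two numbers, and put

$$\Lambda=\sum_{j\text{ internal}}1/r_j .$$

**Proposition 1.** *Suppose Assumption 1 holds and $30N\Lambda\delta\le1$. For small $\lambda$, every optimal discriminator $g$ has the following properties.*

1. *It satisfies (A1). If $\eta>1/2$, it also satisfies (A2).*
2. *If $M=0$, it is perfect.*
3. *If $M\ge1$, then on every line parallel to the $t$-axis, each internal gap borders a misclassified interval of length at least $1/(14\kappa\Lambda)$ in a slab of an inner block. Moreover,*

$$\operatorname{err}(g)\ge\frac{p_{\min}M^2}{14\kappa\Lambda}.$$

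Condition (A3) holds by construction. When $M\ge1$ and $\eta>1/2$, conditions (A1)–(A3) therefore hold, and (A4) must fail at every optimum. Parts (2) and (3) can concern the same data and labels: adding generated samples to an internal gap destroys a perfect solution. For fixed $\kappa$, the lower bound does not vanish as $\delta\to0$ or $\eta\to0$.

**Case Study on Synthetic Data.** In the next two examples, $q$ is uniform on the middle halves of all gaps, so $\kappa=2$. Any $\eta\in(0,1]$ is allowed.

**Proposition 2.**

1. *Take four slabs with classes $1,1,2,2$, one label at the center of each, and $\delta\le\ell/360$. For every $\varepsilon\in(0,1)$ there is a class-balanced $p$ such that, for small $\lambda$, every supervised optimum is perfect and every GAN-SSL optimum has error at least $1-\varepsilon$.*
2. *Let $d=1$, and let $p$ be uniform on $N+1\ge3$ slabs with exactly one class change. Draw $n\ge(N+1)\log(100(N+1))$ labeled points independently from $p$, and suppose $\delta\le1/(3000N^2n)$. With probability at least $0.85$, every slab is labeled and, for small $\lambda$, all optima satisfy*

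$$\operatorname{err}(g_{\text{GAN-SSL}})\ge\frac{N-1}{2800\,n},\qquad \operatorname{err}(g_{\text{supervised}})\le\frac{10}{n}.$$

Part (1) is the strongest possible separation. Conditions (A1)–(A3), together with optimality under weight decay, imply no error bound below $1$. Part (2) needs neither a concentrated density nor chosen label positions. On the same event, giving each slab the class of its labeled points has error zero.

### 3.3 General generators

Assumption 1 puts all walls at the same distance from the data. When many gaps are visited, failure does not depend on this symmetry.

**Proposition 3.** *Let $d=1$, let $B$ be the number of class changes between adjacent slabs, and let all labels be at distance at least $r$ from the gaps, where $0<r\le\ell/2$. Let $q$ be any distribution with $\operatorname{dist}(F,\Omega)\ge\delta/\kappa$, where $\kappa\ge1$. If $q$ visits $N\ge8\kappa(B+1)$ gaps and $\delta\le r/(100\kappa)$, then for small $\lambda$ every optimal discriminator has positive error.*

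For smoother discriminators, a single visited gap can be enough, and no condition on the shape of $F$ is needed.

**Assumption 2.** The discriminators form a normed space of maps $X\to\mathbb R^K$, with $K\ge2$, that contains all smooth maps. For some $C_0$ and $\mu$, every discriminator satisfies $\|g\|_{C^2}\le C_0\|g\|$, and every smooth map satisfies $\|g\|\le C_0\|g\|_{C^\mu}$. We take $\nu=2$ in (1).

**The Reasonableness of Assumption 2.** It covers the usual squared-norm penalty in Sobolev spaces of order greater than $d/2+2$. Up to equivalence of norms, these are the reproducing kernel Hilbert spaces of sufficiently smooth Matérn kernels.

**Proposition 4.** *Suppose Assumption 2 holds, $\eta=1$, and all labels are at distance at least $r$ from the gaps, where $0<r\le\ell/2$. There are $c,\delta_0>0$, depending only on $d,K,r,C_0,\mu$, such that the following holds when $\delta\le\delta_0$. For every $q$ supported off $\Omega$ there is a gap, independent of the class assignment, such that*

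$$\operatorname{err}(g)\ge c\,p_{\min}$$

*for small $\lambda$ and every optimal $g$, whenever the two slabs adjacent to that gap have the same class.*

A generator chosen from the unlabeled distribution alone, and supported off it, thus fails on at least half of all binary class assignments. Among assignments with class 1 to the left of some gap and class 2 to its right, it succeeds on at most one. The proposition includes the empirical distribution of any finite set of generated points off the data.

## 4. Conclusions

Regularized GAN-SSL can force a class change across a gap that lies inside a class. Labeling every subdomain then secures neither the feature condition of [4] nor any nontrivial error bound.

Our results concern a fixed generator, the population unsupervised objective and weak regularization. We do not claim that adversarial training produces these generators. Deeper networks, and objectives with the additional entropy term of [2], remain to be analyzed.

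## Appendix

Put $T=\log(1/\lambda)$. Asymptotic notation refers to $T\to\infty$ with the instance fixed, uniformly over optimal discriminators. Set

$$(S,h)=(T,2)\ \text{ if }\eta=1,\qquad (S,h)=(-\log(1-\eta),1)\ \text{ if }\eta<1.$$

Up to an additive constant, $-J$ equals

$$\mathcal E(g)=-L(g)+\eta\,\mathbb E_q\log(1+e^s)+\mathbb E_p\,\psi(s).$$

Here $\psi(u)$ is $\log(1+e^{-u})+(1-\eta)\log(1+e^u)$ minus its infimum. All three terms are nonnegative. For $\eta<1$, the function $\psi$ is convex and vanishes only at $S$.

### Margins of optimal discriminators

**Lemma 2.** *Suppose there are discriminators $g^\circ$ with $\mathcal E(g^\circ)=O(e^{-T})$ and $\|g^\circ\|\le RT+o(T)$ for a constant $R$. Then every optimal $g$ satisfies $\|g\|\le RT+o(T)$, has margin at least $T-o(T)$ at labeled points, and obeys*

$$\max_k g_k\le-T+o(T)\ \text{ on }F,\qquad \max_k g_k\ge(h-1)T-o(T)\ \text{ on }\Omega.$$

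*If $\eta<1$, then $s\to S$ uniformly on $\Omega$. The norm and label conclusions also hold for supervised learning, with $\mathcal E=-L$.*

*Proof.* Optimality gives

$$\mathcal E(g)+\lambda\|g\|^\nu\le\lambda\big(\|g^\circ\|^\nu+O(1)\big).$$

This proves the norm bound and $\mathcal E(g)=O(T^2e^{-T})$. The label margins follow because there are finitely many labels. Also, $s$ is $O(T)$-Lipschitz.

Fix $\epsilon\in(0,1)$. If $s\ge-(1-\epsilon)T$ at a point of $F$, then $s\ge-(1-\epsilon/2)T$ on a ball of fixed radius around it. By compactness of the support, the $q$-masses of such balls are bounded below. Then $\mathcal E(g)$ is at least a constant times $e^{-(1-\epsilon/2)T}$, which is impossible for large $T$. For $\eta=1$, the same argument with $p$ gives $s\ge T-o(T)$ on $\Omega$.

For $\eta<1$, suppose $|s-S|\ge\epsilon$ at a point of $\Omega$. Then $|s-S|\ge\epsilon/2$ on a set of $p$-mass at least a constant times $T^{-d}$. This again contradicts the bound on $\mathcal E(g)$. Finally, use $s-\log K\le\max_kg_k\le s$. ∎

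### A comparison network

We construct a network that depends only on $t$ and bound its norm by its slope variation, as in [7, 11].

In visited gap $j$, let $a_j$ and $a_j'$ be the distances from the part of $F$ in that gap to its left and right edges. Put $\alpha_j=hT/a_j$ and $\alpha_j'=hT/a_j'$. The intended logit difference $g_1-g_2$ is a function $\Delta(t)$, equal to $T$ times a fixed continuous piecewise linear function on each block. We require that:

- $\Delta(c_j)$ and $\Delta(c_j')$ have opposite signs, with magnitudes $2\delta\alpha_j'$ and $2\delta\alpha_j$ respectively;
- at every labeled point, $\Delta$ has the correct sign and magnitude at least $T$.

On the blocks, put $g_k^\circ=S+\log\pi_k$, where $\pi_1=1/(1+e^{-\Delta})$ and $\pi_2=1-\pi_1$. Interpolate linearly across the visited gaps.

Then $s=S$ on $\Omega$. In gap $j$, one logit falls from $S-o(1)$ with slope $-\alpha_j+o(1)$, and the other rises to $S-o(1)$ with slope $\alpha_j'+o(1)$. On $F$, both are at most $S-hT+o(1)=-T+O(1)$. Hence $\mathcal E(g^\circ)=O(e^{-T})$.

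On a linear piece of $\Delta$, the slope of $g^\circ$ is $\Delta'\,(\pi_2,-\pi_1)$. It has norm at most $|\Delta'|$ and moves monotonically along a segment of length at most $\sqrt2|\Delta'|$. Replace $g^\circ$ there by a piecewise linear interpolant with uniform error at most $e^{-T}$. The new slopes are averages over consecutive cells, so both bounds persist. So does $\mathcal E(g^\circ)=O(e^{-T})$.

Up to a constant, $g^\circ$ is the sum, over the linear pieces of $\Delta$ and the visited gaps, of its restrictions extended by constants on both sides. Each summand is a ReLU network with one neuron per slope jump, including the jumps at its two ends. Therefore

$$\|g^\circ\|\le2\sum_{j=1}^N\sqrt{\alpha_j^2+\alpha_j'^2}+(2+\sqrt2)\sum_{\text{pieces}}|\Delta'|+o(1). \tag{4}$$

### Proof of Proposition 1

*Upper bound on the norm.* Here $\alpha_j=\alpha_j'=\sigma_0:=hT/a$, and each block has a single class. Start with $\Delta=\pm2\delta\sigma_0$ according to that class. Next to each internal gap $j$, use the label-free strip of width $r_j$ to move $\Delta$ linearly to the opposite value at the edge of the gap. These strips do not overlap, and their slopes have magnitude $4\kappa hT/r_j$. The requirements on $\Delta$ are met.

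Bound (4) charges $\sqrt2\sigma_0$ at the edge of each outer block. We reduce this charge as follows.

- If $\eta=1$, continue both logits linearly from the gap through the outer block. There is then no slope jump at that edge, and $s\ge T-o(1)$ on the block.
- If $\eta<1$, let $|\Delta|$ grow away from the gap with slope $\sigma_0$, keeping $g_k^\circ=S+\log\pi_k$ and interpolating as before. Up to $o(1)$, the true logit is flat and the other keeps its slope from the gap. The jump at the edge and the variation on the block total $\sigma_0+o(1)$.

In both cases, treat the outer block and its gap as one summand and represent it with outward-facing neurons. No charge arises at $t=0$ or $t=1$, and $\mathcal E(g^\circ)$ remains $O(e^{-T})$. Lemma 2 gives

$$\|g\|\le2\sqrt2(N-1)\sigma_0+2\sigma_0\mathbf 1_{\eta<1}+(8+4\sqrt2)\kappa\Lambda hT+o(T). \tag{5}$$

*Part (1).* This follows from Lemma 2. For $1/2<\eta<1$, use $\max_kg_k\ge s-\log2$ and $S>\log2$.

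*Applying Lemma 1.* Add a common constant to the logits so that $\max_kg_k\le0$ on $F$ and $\max_kg_k\ge H$ on $\Omega$, where $H=hT-o(T)$. This changes neither the predictions nor the norm. Restrict $g$ to any line parallel to the $t$-axis, and put $\sigma=H/a$.

For $\eta=1$, take $\beta=0$. For $\eta<1$, the uniform convergence in Lemma 2 shows that the owner $k$ of $W_1$ satisfies $g_k(c_1)-g_k(0)\ge-O(1)$. Its slope is therefore at least $-O(1)$ somewhere in $(0,c_1)$, and $V_k(0,t_1)\ge\sigma-O(1)$. The right end is symmetric, so we may take $\beta=\sigma-O(1)$.

In both cases, (5) gives, uniformly over lines,

$$E\le13.7\,\kappa\Lambda H+o(T).$$

Thus $E/\sigma\le13.7\,\delta\Lambda+o(1)<1/(2N)$, and Lemma 1 applies.

By Lemma 1(2), $g_1\ne g_2$ on every slab of an outer block. Each slab is connected and contains a correctly classified label, so these slabs are classified correctly.

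*Part (2).* If $M=0$, then $E=o(T)$. In an inner block, consider the logit that does not own the wall at its left end. If this logit reached $H$ in the block, it would have an additional ramp of length at most $1$, starting at the generated end of that wall. Lemma 1(3) would give $E\ge\sqrt2H$, a contradiction. Hence $g_1\ne g_2$ throughout $\Omega$, and connectedness shows that $g$ is perfect.

*Part (3).* Let gap $j$ be internal to class $y$. By Lemma 1(1), the wrong logit owns one of its walls. This wall faces an inner block, because the outer slabs are classified correctly. Let $w_j$ be the distance from its data end to the first point of the adjacent slab where $g_y$ is a largest logit. Set $w_j=\ell/2$ if there is no such point within $\ell/2$. We obtain nonoverlapping misclassified intervals of lengths $w_j$.

If $w_j<\ell/2$, the wall and this interval together form an additional ramp of $g_y$ of length $a+w_j$. These ramps satisfy the hypothesis of Lemma 1(3). If $w_j=\ell/2$, then $1/(a+w_j)\le1/r_j$. For large $T$, therefore,

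$$\sum_{j\text{ internal}}\frac1{a+w_j}\le\frac{E}{\sqrt2H}+\Lambda\le11\kappa\Lambda .$$

Also $a=\delta/\kappa\le1/(60\kappa\Lambda)$. Since $1/11-1/60>1/14$, each $w_j$ is at least $1/(14\kappa\Lambda)$. By the Cauchy–Schwarz inequality,

$$\sum_jw_j\ge\frac{M^2}{11\kappa\Lambda}-Ma\ge\frac{M^2}{14\kappa\Lambda}.$$

Integrating over lines completes the proof. ∎

### Proof of Proposition 2

*Supervised learning.* We may assume class 1 lies on the left. In both examples, the two opposite labels closest in $t$ differ only in that coordinate. Let them lie at $t_*\mp\gamma$.

The network $\frac{T(t_*-t)}{2\gamma}(1,-1)$ has margin at least $T$ at all labels and norm at most $T/(\sqrt2\gamma)$. By Lemma 2, every supervised optimum $g$ has norm at most $T/(\sqrt2\gamma)+o(T)$ and margins at least $T-o(T)$.

Choose a representation of $g$ with cost within $1$ of $\|g\|$, and put $\zeta_i=(v_{i1}-v_{i2})u_i$. Then $\sum_i|\zeta_i|\le T/\gamma+o(T)$, and the gradient of $\Delta=g_1-g_2$ is a partial sum of the $\zeta_i$. Since $\Delta$ falls by at least $2T-o(T)$ between the two labels,

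$$\sum_i(-\zeta_{i1})_+\ge T/\gamma-o(T).$$

Let $\zeta_i^\perp$ denote the remaining coordinates. The inequality

$$\sum_i|\zeta_i|\ge\Big[\big(\textstyle\sum_i|\zeta_{i1}|\big)^2+\big(\sum_i|\zeta_i^\perp|\big)^2\Big]^{1/2}$$

now gives $\sum_i(\zeta_{i1})_+=o(T)$ and $\sum_i|\zeta_i^\perp|=o(T)$.

Up to $o(T)$, then, $\Delta$ is nonincreasing in $t$ and independent of the other coordinates. Its Lipschitz bound and the two margins force $\Delta=T(t_*-t)/\gamma+o(T)$ between the labels. For small $\lambda$, the classifier therefore agrees with the threshold at $t_*$ outside any fixed neighborhood of $t_*$.

*Part (1).* Here $t_*$ is the center of the middle gap, so supervised learning is perfect. For GAN-SSL, $N=3$, $M=2$ and $\Lambda=4/\ell$, so Proposition 1 applies. Each internal gap has only one side facing an inner block. Hence the strips of width $\ell/112$ at the left end of the second slab and at the right end of the third slab are misclassified. Put mass $(1-\varepsilon)/2$ uniformly on each strip, and spread the remaining mass uniformly over $\Omega$.

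*Part (2).* We have $1/2\le|\Omega|\le1$, $p_{\min}\ge1$ and $M=N-1$. The probability that some slab has no label is at most $(N+1)e^{-n/(N+1)}\le0.01$.

For $u<\ell/2$, a given strip of width $u$ contains a label with probability at most $2nu$. Two disjoint strips both do so with probability at most $4n^2u^2$. Since $1/(4n)<\ell/2$, every internal gap with $1<j<N$ satisfies

$$\mathbb E[1/r_j]\le4n+\int_{4n}^\infty\frac{4n^2}{v^2}\,dv=5n.$$

By Markov's inequality, the sum of these $1/r_j$ is at most $100n$ times their number, except with probability $0.05$. If gap $1$ or gap $N$ is internal, it has $1/r_j\le100n$ except with probability $0.02$.

Thus, with probability at least $0.9$, all slabs are labeled and $\Lambda\le100nM$. On this event Proposition 1 applies and gives error at least $M/(2800n)$.

For small $\lambda$, supervised errors lie between the two closest opposite labels. When both classes are labeled, this interval can have mass above $10/n$ only if a region of mass $5/n$ on one side of the class change contains no label. That event has probability at most $2e^{-5}<0.02$. A union bound completes the proof. ∎

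### Proof of Proposition 3

All $\alpha_j$ and $\alpha_j'$ lie between $hT/(2\delta)$ and $\kappa hT/\delta$. Put $\Sigma=\sum_j(\alpha_j+\alpha_j')$.

Let $\Delta=\pm T$, with the correct sign, at all data points at distance at least $r$ from the gaps. Give it the required values at the edges of visited gaps, and interpolate linearly. There are $2N$ pieces adjacent to visited gaps, each with $|\Delta'|\le3\kappa hT/r$. There are at most $B\le N$ other nonconstant pieces, each with $|\Delta'|\le T/r$.

We have $\alpha+\alpha'-\sqrt{\alpha^2+\alpha'^2}\ge(2-\sqrt2)\min(\alpha,\alpha')$. Hence (4) and Lemma 2 give

$$\|g\|\le2\Sigma-0.58\,\frac{NhT}{\delta}+24\,\frac{N\kappa hT}{r}+o(T).$$

Suppose $\operatorname{err}(g)=0$. By continuity, the true logit is a largest logit throughout $\Omega$. Shift the logits as in the proof of Proposition 1. The $2N$ intervals $[c_j,c_j+a_j]$ and $[c_j'-a_j',c_j']$ are then ramps of the true logits of the adjacent slabs, with $H=hT-o(T)$. At most $B$ consecutive pairs belong to different logits. Summing (2) over the other consecutive pairs gives

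$$\|g\|\ge2\Sigma-2(B+1)\frac{\kappa hT}{\delta}-o(T).$$

Together the two bounds imply

$$0.58N\le2(B+1)\kappa+24N\kappa\delta/r+o(1)\le0.49N+o(1),$$

a contradiction. ∎

### Proof of Proposition 4

Let $\rho=\operatorname{dist}(F,\Omega)\le\delta$, attained at $z\in F$. We show that the gap containing $z$ has the stated property. Assume $\delta\le r/4$.

*Comparison function.* Near each gap $(c,c')$, whether visited or not, use the logits

$$\Big(1+\frac{2(c-t)}{\rho},\ 1+\frac{2(t-c')}{\rho},\ -1,\dots,-1\Big).$$

Away from the gaps, give the true logit the value $2$ and all other logits the value $1$. Blend the two choices with a fixed smooth cutoff taking values in $[0,1]$. The cutoff equals $1$ within $r/2$ of the center of the gap and vanishes beyond distance $r$.

The resulting map $\phi$ has $\max_k\phi_k\ge1$ on $\Omega$, because on each side of a gap one logit is at least $1$ in both choices. It has $\max_k\phi_k\le-1$ on $F$ and margin $1$ at every label. Also $\|\phi\|\le C/\rho$, where $C$ depends only on $d,K,r,C_0,\mu$.

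Apply Lemma 2 with $g^\circ=T\phi$, and put $\sigma=T/\rho$. For small $\lambda$, every optimal $g$ satisfies

$$\max_kg_k\ge T/2\ \text{ on }\Omega,\qquad \max_kg_k\le-T/2\ \text{ on }F,\qquad |\nabla g_k|,\ \|\nabla^2g_k\|_{\rm op}\le C_1\sigma\ \text{ on }X.$$

The constant $C_1\ge1$ has the same dependence as $C$. Set $\theta=1/(8C_1)$, $u_0=\min(\theta,r)$ and $\delta_0=u_0/4$.

*A misclassified region.* Let $e$ be a unit vector along the $t$-axis, oriented so that $z'=z-\rho e\in\Omega$. Let $k$ be a largest logit at $z'$. Since $g_k(z')-g_k(z)\ge T$, we have $\partial_eg_k\le-\sigma$ somewhere between these points. Hence $\partial_eg_k(z')\le-7\sigma/8$.

Let $y$ be the class on both sides of the gap. Consider $u\in[u_0/2,u_0]$ and $v\perp e$ with $|v|\le\theta u$. Since $2\delta\le u\le r$, the points $z+ue+v$ and $z'-ue+v$ lie in the adjacent slabs whenever they lie in $X$.

If $\partial_eg_y(z)\le-\sigma/4$, Taylor's theorem gives

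$$g_y(z+ue+v)\le g_y(z)-\frac{\sigma u}{4}+\frac{\sigma u}{8}+C_1\sigma u^2\le-\frac T2 .$$

Some logit is at least $T/2$ at that point, so it is misclassified.

Otherwise $\partial_eg_y(z')\ge-3\sigma/8$. The difference $f=g_y-g_k$ then satisfies $f(z')\le0$ and $\partial_ef(z')\ge\sigma/2$. Thus

$$f(z'-ue+v)\le-\frac{\sigma u}{2}+\frac{\sigma u}{4}+C_1\sigma u^2(1+\theta^2)<0,$$

and this point is misclassified.

At least one orthant of the transverse ball $|v|\le\theta u_0/2$ keeps the points inside $X$. In either case the misclassified volume is therefore at least

$$c=\frac{u_0}{2}\,\omega_{d-1}\Big(\frac{\theta u_0}{4}\Big)^{d-1},$$

where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$ and $\omega_0=1$. This constant is independent of $q$ and $\delta$. ∎
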